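# The Price of Symmetry in $\mathbb F_2$-Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a good linear sketch for a Boolean function be chosen to share the symmetries of the function? We answer this question for uniformly random inputs and any group $G$ of affine symmetries, allowing the error to grow by $\epsilon$.

Without adaptivity the price is linear: a $c$-bit one-way protocol for the XOR-function can be replaced by a $G$-invariant sketch with at most $c/(2\epsilon^2)$ parities. Consequently, for every property of $v$-vertex graphs, the parities of the degrees and of the number of edges do as well, up to $o(1)$ error, as any one-way protocol with $o(v^2)$ bits. For $r$-uniform hypergraphs there is such a gap between $v^j$ and $v^{j+1}$ for each $j<r$.

With adaptivity the price is quadratic: a parity decision tree of depth $k$ can be replaced by a symmetric one of expected cost at most $k^2/(2\epsilon^2)$. For small constant $\epsilon$ this is tight up to a logarithmic factor. Finally, if every nonzero invariant sketch has at least $m$ parities, then two-way protocols need $\Omega_\epsilon(m^{1/5})$ bits to beat a constant guess by more than $\epsilon$.

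## 1 Introduction

An $\mathbb F_2$-sketch of $x\in\mathbb F_2^n$ is a list of parities $\chi_S(x)=(-1)^{S\cdot x}$. Only their span matters, so we identify a sketch with a subspace $A\le\mathbb F_2^n$. For $f:\mathbb F_2^n\to\{\pm1\}$, let $\mathrm{err}_A(f)$ be the least error with which $f(x)$ can be recovered from the sketch. In particular, $\mathrm{err}_0(f)$ is the error of the best constant guess. The XOR-function of $f$ is $f^+(x,y)=f(x+y)$. **All errors are measured on uniformly random inputs.**

Kannan, Mossel, Sanyal and Yaroslavtsev [KMSY18] showed that, on such inputs, sketches and one-way protocols for $f^+$ are both governed by the approximate Fourier dimension of $f$. They then bounded this dimension for symmetric functions, Tribes and recursive majority. Each of these examples has a large symmetry group, which suggests a question that we have not seen asked.

**Question.** How much larger must a sketch be if it has to respect all symmetries of $f$?

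There are $2^{\Theta(n^2)}$ subspaces, but often only a handful are invariant. If invariance is cheap, it suffices to examine those few.

**Definition 1.1 (Invariant sketch).** Let $G$ be a group of invertible affine maps $gx=L_gx+b_g$ of $\mathbb F_2^n$. A function $f$ is *$G$-invariant* if $f(gx)=f(x)$ for all $g$ and $x$. A sketch $A$ is *$G$-invariant* if $L_g^{\mathsf T}A=A$ for all $g$. We write $m(G)$ for the least dimension of a nonzero invariant sketch.

Invariance is indeed cheap, even compared with arbitrary one-way protocols.

**Theorem 1.2.** Let $f$ be $G$-invariant and $\epsilon>0$. If $f^+$ has a $c$-bit one-way protocol with error $\delta$, then some $G$-invariant sketch $A$ has
$$\dim A\le \frac{c}{2\epsilon^2}\qquad\text{and}\qquad \mathrm{err}_A(f)\le\delta+\epsilon .$$

Theorem 3.1 gives a lossless counterpart for Fourier weight. The statement fails for worst-case inputs: OR has a randomized sketch of constant size, but no small permutation-invariant one.

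### Previous work and our results

**Graphs and hypergraphs.** It is shown in [KMSY18] that a symmetric function needs a sketch of linear size unless it is essentially determined by the total parity. This is the case $r=1$ of the next theorem. A *property* of $r$-uniform hypergraphs on $v$ vertices is a function of the $\binom vr$ edge indicators that is invariant under relabelling the vertices.

**Theorem 1.3.** Let $0\le j<r$ and $v\ge 2r$. There is a single sketch $\mathcal U_j$ of dimension $O_r(v^j)$ such that, for every property $f$ and every $\epsilon>0$, every one-way protocol for $f^+$ with fewer than $2\epsilon^2\binom{v-r}{j+1}$ bits has error at least $\mathrm{err}_{\mathcal U_j}(f)-\epsilon$.

For graphs, $\mathcal U_0$ is the parity of the number of edges, and $\mathcal U_1$ adds the parities of the degrees.

Thus, up to an arbitrarily small constant change in the error, graph properties have only three one-way complexities: $O(1)$, $\Theta(v)$ and $\Theta(v^2)$. The lower bounds carry over to streaming algorithms with random updates (Section 4.2).

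**Adaptive sketches.** A parity decision tree chooses each parity after seeing the earlier answers. A single parity is rarely invariant, so we allow a node to ask a batch of parities. Each node is then an affine subspace, and its children partition it into parallel affine subspaces. The *cost* on an input is the codimension of its leaf. The tree is *$G$-symmetric* if every $g\in G$ permutes the nodes, preserving the parent relation and the leaf labels.

**Theorem 1.4.** Let $f$ be $G$-invariant and $\epsilon>0$. Suppose that $f$ has a parity decision tree of depth $k$ and error $\delta$.

1. There is a $G$-symmetric tree with expected cost at most $k^2/(2\epsilon^2)$ and error at most $\delta+\epsilon$.
2. If $\delta<\mathrm{err}_0(f)-\epsilon$, then $k\ge\epsilon\sqrt{2m(G)}$.

**Theorem 1.5.** For infinitely many $n$ there are a group $G$ with $m(G)=n$ and a $G$-invariant $f$ with $\mathrm{err}_0(f)>0.1$ such that, for every fixed $\delta>0$, $f$ has a decision tree of depth $O_\delta(\sqrt{n\log n})$ and error at most $\delta$. Every $G$-symmetric tree for $f$ with error at most $0.1$ has cost $n$.

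**Two-way communication.** Symmetry alone also gives polynomial lower bounds against unrestricted interaction.

**Theorem 1.6.** Let $f$ be $G$-invariant and $\epsilon>0$. Every two-way protocol for $f^+$ with error less than $\mathrm{err}_0(f)-\epsilon$ uses $\Omega_\epsilon(m(G)^{1/5})$ bits.

By Theorem 1.5 the exponent cannot exceed $1/2$. We do not determine its best value. The discrepancy bound that follows directly from symmetry is logarithmic in the size of the smallest orbit of a nonzero parity. For the groups of Theorem 1.5 that is only $O(\log n)$.

**Other previous work.** Cung, Girish and Telatar [CGT26] proved that, for a unate function on uniform inputs, reading $k$ suitable bits is as good as any sketch with $k$ parities. This explains the monotone examples by a different mechanism, whereas our results need no monotonicity.

Lower bounds from transitive symmetry are known for ordinary decision trees [BSW05, OSSS05]. For parity trees transitivity is not enough, as the parity function shows. Lower bounds from low-level Fourier mass are known for parity trees [BTW15] and for two-way protocols [GSTW23]. We know of no earlier bound in these models that depends only on $m(G)$.

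Our proofs adapt several known tools.

- Lemma 2.2 is the standard argument behind principal partitions [Fuj05] and Harder–Narasimhan filtrations [HN75]. Rounding almost invariant subspaces to invariant ones is studied in [KP21].
- Entropy inequalities of Chang's type were used to turn messages into sketches in [KMSY18, HLY19].
- Section 4.1 uses the column symmetrizers of Specht module theory [Jam78].
- Comparing two independent runs, and following random pointers to a cycle, are ideas of Benjamini, Schramm and Wilson [BSW05].
- Section 6 uses Croot–Sisask sampling [CS10], combined with Chang's lemma as in [San12].

**Organization.** Section 2 gives background. Section 3 proves Theorem 1.2, and Section 4 gives its applications. Section 5 treats adaptive sketches and Section 6 treats two-way protocols. Section 7 lists open problems.

## 2 Preliminaries

### 2.1 Communication complexity

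Alice and Bob hold independent uniform $x,y\in\mathbb F_2^n$. By fixing the randomness, we may assume that protocols and trees are deterministic. In a $c$-bit one-way protocol, Alice sends a message $M(x)$ with at most $2^c$ possible values, and Bob answers. A sketch of dimension $c$ gives such a protocol. In a $c$-bit two-way protocol the transcript determines the answer, so the inputs are partitioned into at most $2^c$ labelled rectangles.

### 2.2 Fourier analysis and entropy

Inner products, norms and convolutions use the uniform measure. We write $\hat f(S)=\langle f,\chi_S\rangle$ and
$$f_A=\sum_{S\in A}\hat f(S)\chi_S,\qquad w_f(A)=\sum_{S\in A}\hat f(S)^2 .$$
The function $f_A$ is the conditional expectation of $f$ given the sketch $A$. Hence
$$1-2\,\mathrm{err}_A(f)=\mathbb E|f_A|.$$
The approximate Fourier dimension $\dim_\gamma(f)$ is the least $\dim A$ with $w_f(A)\ge\gamma$. If $f$ is $G$-invariant, then $\hat f(L_g^{\mathsf T}S)^2=\hat f(S)^2$.

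For a set $P$ of density $\alpha$, let $\varphi_P=1_P/\alpha$. Entropy is measured in nats. For a random vector $X$, let $X|_A$ denote its sketch and put
$$D_A(X)=\dim A\cdot\ln2-H(X|_A),\qquad D(X)=n\ln 2-H(X).$$
These are relative entropies to the uniform distribution, and $0\le D_A(X)\le D(X)$.

**Fact 2.1 (Chang's inequality, see [IMR14]).** If $S_1,\dots,S_d$ are linearly independent, then $\sum_i(\mathbb E\chi_{S_i}(X))^2\le 2D(X)$.

This follows from subadditivity of entropy and Pinsker's inequality.

### 2.3 Supermodular functions of subspaces

A function $\Phi$ on subspaces is *supermodular* if
$$\Phi(A+B)+\Phi(A\cap B)\ge\Phi(A)+\Phi(B).$$
Dimension satisfies this with equality. We use three examples and their averages:

- $A\mapsto w_f(A)$, because $1_{A+B}+1_{A\cap B}\ge1_A+1_B$.
- $A\mapsto\dim(V\cap A)$ for a fixed $V$, because $V\cap(A+B)\supseteq(V\cap A)+(V\cap B)$.
- $A\mapsto D_A(X)$, by submodularity of entropy.

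**Lemma 2.2.** Let $\Phi$ be supermodular with $\Phi(0)=0$, and let $\lambda>0$.

1. Among the maximizers of $\Phi(A)-\lambda\dim A$ there is one, $A_\lambda$, that contains all the others. It is preserved by every invertible linear map that preserves $\Phi$. If $\mu>\lambda$, then $A_\mu\subseteq A_\lambda$.
2. If $\Phi$ is $G$-invariant and $\Phi\le K$, then $\Phi(A)\le K\dim A/m(G)$ for all $A$.

*Proof.* Write $\Phi_\lambda=\Phi-\lambda\dim$. Let $A$ maximize $\Phi_\lambda$ and let $B$ maximize $\Phi_\mu$, where $\mu\ge\lambda$. Then
$$\Phi_\lambda(A+B)-\Phi_\lambda(A)\ \ge\ \Phi_\lambda(B)-\Phi_\lambda(A\cap B)\ \ge\ \Phi_\mu(B)-\Phi_\mu(A\cap B)\ \ge\ 0 .$$
So $A+B$ maximizes $\Phi_\lambda$. The case $\mu=\lambda$ gives a unique largest maximizer, which is invariant because it is unique. The case $\mu>\lambda$ gives the nesting.

For Part 2, take any $\lambda>K/m(G)$. Comparison with the zero subspace gives $\lambda\dim A_\lambda\le\Phi(A_\lambda)\le K$. Hence the invariant subspace $A_\lambda$ has dimension less than $m(G)$, so it is zero. Thus $\Phi(A)\le\lambda\dim A$ for all $A$. ∎

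## 3 Symmetric sketching over the uniform distribution

We begin with the lossless statement about Fourier weight.

**Theorem 3.1.** Every $f$ has a chain of sketches $(A_\lambda)_{\lambda>0}$, each invariant under all affine symmetries of $f$, such that for every sketch $A$ and every $\lambda>0$,
$$w_f(A)\le w_f(A_\lambda)+\lambda(\dim A-\dim A_\lambda).$$
In particular, if $\dim_{1-\beta}(f)=d$, then some invariant sketch of dimension at most $2d$ has weight at least $1-2\beta$.

*Proof.* Apply Lemma 2.2 to $\Phi(A)=w_f(A)-\hat f(0)^2$. For the last claim, first let $\beta,d>0$ and take $\lambda=\beta/d$. This gives
$$(1-w_f(A_\lambda))+\frac\beta d\dim A_\lambda\le2\beta,$$
and both terms on the left are nonnegative. If $\beta=0$, use the span of the Fourier support. If $d=0$, use the zero subspace. ∎

So the concave envelope of the best weight, as a function of the dimension, does not change when only invariant sketches are allowed.

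**Proof of Theorem 1.2.** Let $M$ be Alice's message, and define
$$u(S)=\mathbb E_M\big(\mathbb E[\chi_S(x)\mid M]\big)^2,\qquad \bar u(S)=\mathbb E_{g\in G}\,u(L_g^{\mathsf T}S).$$
Apply Fact 2.1 to $x$ conditioned on each value of $M$, and average. For linearly independent $S_1,\dots,S_d$ this gives
$$\sum_i u(S_i)\le2H(M)\le 2c\ln2.$$
Invertible linear maps preserve independence, so the same bound holds for $\bar u$.

Let $A$ be the span of $\{S:\bar u(S)\ge4\epsilon^2\}$. It is $G$-invariant. Choosing a basis from this spanning set shows that
$$\dim A\le \frac{2c\ln2}{4\epsilon^2}\le \frac c{2\epsilon^2}.$$

Put $f'=f-f_A$. Parseval's identity in $y$ gives
$$\mathbb E_{M,y}\big(\mathbb E[f'(x+y)\mid M,y]\big)^2=\sum_{S\notin A}\hat f(S)^2u(S)=\sum_{S\notin A}\hat f(S)^2\bar u(S)\le4\epsilon^2 .$$
The second equality holds because $\hat f^{\,2}$ and $A$ are both invariant. If $b(M,y)\in\{\pm1\}$ is Bob's answer, then
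$$1-2\delta=\mathbb E[b\,f_A(x+y)]+\mathbb E[b\,f'(x+y)]\le\mathbb E|f_A|+2\epsilon .$$
This says that $\mathrm{err}_A(f)\le\delta+\epsilon$. ∎

## 4 Applications

### 4.1 Graphs and hypergraphs

Here a parity $S$ is itself an $r$-uniform hypergraph. Take $k$ disjoint pairs of vertices $\{a_i,b_i\}$ and a set $R$ of $r-k$ further vertices. The corresponding *$k$-octahedron* consists of the $2^k$ edges formed by $R$ and one vertex from each pair. Define
$$\mathcal U_j=\{S:\ S\text{ shares an even number of edges with every }(j+1)\text{-octahedron}\}.$$

**Lemma 4.1.** Let $0\le j<r$ and $v\ge2r$.

1. $\dim\mathcal U_j\le\sum_{i\le j}\binom ri\binom{v-r}i$.
2. Every invariant sketch $A\not\subseteq\mathcal U_j$ has $\dim A\ge\binom{v-r}{j+1}$.

*Proof.* Put $k=j+1$.

*Part 1.* Suppose that an edge $e$ has at least $k$ vertices outside $[r]$. Then at least $k$ vertices of $[r]$ are missing from $e$. Pair $k$ outside vertices with $k$ missing ones, and let $R$ be the rest of $e$. The resulting octahedron contains $e$, and each of its other edges has fewer vertices outside $[r]$. By induction, any $S\in\mathcal U_j$ is determined by its entries on edges with at most $j$ vertices outside $[r]$. The stated sum counts these edges.

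*Part 2.* Let $S\in A$ meet some $k$-octahedron in an odd number of edges. Let $S'\in A$ be the sum of the $2^k$ images of $S$ under the group generated by the transpositions $(a_i\,b_i)$. Then $S'$ contains $R\cup\{a_1,\dots,a_k\}$. An edge fixed by one of the transpositions cancels in the sum, so every edge of $S'$ contains exactly one vertex of each pair.

The set $Q=R\cup\{b_1,\dots,b_k\}$ has $r$ vertices. For each $k$-set $T$ disjoint from $Q$, choose a permutation that fixes $Q$ pointwise and sends $\{a_1,\dots,a_k\}$ to $T$. Let $S_T\in A$ be the image of $S'$. An edge of $S_T$ that avoids all the $b_i$ must contain $T$. So for $k$-sets $T'$ disjoint from $Q$, the edge $R\cup T'$ lies in $S_T$ exactly when $T'=T$. The $\binom{v-r}k$ vectors $S_T$ are therefore independent. ∎

**Proof of Theorem 1.3.** The invariant sketch given by Theorem 1.2 has dimension less than $\binom{v-r}{j+1}$. By Lemma 4.1 it is contained in $\mathcal U_j$, and enlarging a sketch cannot increase its error.

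It remains to identify the first two sketches. A member of $\mathcal U_0$ has equal entries on any two edges that differ in one vertex, so it is empty or complete.

For graphs, the $2$-octahedra are the $4$-cycles, so $\mathcal U_1$ contains all stars and the complete graph $K_v$. Conversely, let $S\in\mathcal U_1$. Add stars to $S$ so that vertex $1$ becomes isolated. The cycle $(1,a,b,c)$ then shows that $S_{ab}=S_{bc}$ for all distinct $a,b,c\ne1$. So what remains is either empty or $K_v$ plus the star at $1$. ∎

All three complexities occur. The degree parities form a uniform vector of even weight, independent of the edge parity. Hence the property "more than half of the degrees are odd" has $\mathrm{err}_{\mathcal U_0}=\frac12-o(1)$ and $\mathrm{err}_{\mathcal U_1}=0$.

Next, let $O$ be the set of vertices of odd degree, and let $f$ be the parity of the number of edges inside $O$. If $2\le|O|\le v-2$, the clique on $O$ meets some $4$-cycle in exactly one edge, so it lies outside $\mathcal U_1$. Hence $\mathrm{err}_{\mathcal U_1}(f)=\frac12-o(1)$. One-way protocols need $\Omega(v^2)$ bits to gain a constant advantage on $f$, although $v$ adaptive parity queries compute it exactly.

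### 4.2 Random streams

Consider a stream of $2t$ updates starting from zero, where $t=\lceil n\ln(2n/\epsilon)\rceil$ and $0<\epsilon<1$. Each update picks a uniform coordinate and flips it with probability $1/2$.

**Corollary 4.2.** Suppose that a one-pass algorithm with $c$ bits of memory computes a $G$-invariant $f$ at the end of this stream with error $\delta$. Then some $G$-invariant sketch $A$ has $\dim A\le c/(2\epsilon^2)$ and $\mathrm{err}_A(f)\le\delta+2\epsilon$.

*Proof.* Except with probability $2ne^{-t/n}\le\epsilon$, both halves of the stream pick every coordinate. Conditioned on this event, their sums are independent and uniform. Alice samples such a first half with sum $x$ and sends the memory state. Bob samples such a second half with sum $y$ and finishes the computation. This protocol has error at most $\delta+\epsilon$, and Theorem 1.2 applies. ∎

### 4.3 Example: majority and recursive majority

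For Majority on $n$ bits, sending $c$ coordinates gives error $\frac12-\Omega(\sqrt{c/n})$. By Lemma 4.1, an invariant sketch of dimension less than $n-1$ reveals at most the total parity, which gives error $\frac12-O(n^{-1/2})$. So the order $c/\epsilon^2$ in Theorem 1.2 is optimal.

Theorem 3.1 also gives a short proof of the linear lower bound of [KMSY18] for $f=\mathrm{Maj}_3^{\circ h}$, where $n=3^h$. Let $A\ne0$ be invariant under the automorphisms of the tree. Call the leaves below a node of depth $j$ a *$j$-block*. Take the least $j$ such that every $S\in A$ is a union of $j$-blocks.

If $j\ge1$, some $S\in A$ contains a $j$-block but not one of its siblings. Swapping the two and adding the result to $S$ shows that $A$ contains their union. The images of this union span a space of dimension $\frac23\cdot3^j$. So $\dim A\ge\frac23\cdot 3^j$, and this also holds for $j=0$.

Let $\tau$ be the top Fourier coefficient of $\mathrm{Maj}_3^{\circ(h-j)}$. The recursion $\tau\mapsto-\tau^3/2$ gives $\tau^2\le4^{j-h}$. With $F=\mathrm{Maj}_3^{\circ j}$, conditioning on the parities of the $j$-blocks gives
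$$w_f(A)\le\sum_{T\ne\emptyset}\hat F(T)^2\tau^{2|T|}\le\tau^2\le\frac{3\dim A}{2n}.$$
Theorem 3.1 with $\lambda=3/(2n)$ extends this bound to every sketch.

## 5 Adaptive sketches

### 5.1 Symmetrizing a parity decision tree

**Proof of Theorem 1.4.** Let $T$ be the given tree. We may assume $k\ge1$. Let $T_g$ be the tree that runs $T$ on $gx$, and let $h(x)=\mathbb E_gT_g(x)$. Invariance of $f$ gives $\langle f,h\rangle=1-2\delta$. Set $\lambda=2\epsilon^2/k$.

*Construction.* On an affine subspace $H$, we regard parities modulo those that are constant on $H$. Choose $g\in G$ and $x\in H$ uniformly. Let $V_H$ be the span, in this quotient, of the parities that $T_g$ asks on $x$. Define
$$\Phi_H(W)=\mathbb E\dim(V_H\cap W),\qquad p(H)=\mathbb E\dim V_H\le k .$$
Let $W_H$ be the largest maximizer of $\Phi_H(W)-\lambda\dim W$, given by Lemma 2.2.

The new tree starts at $H=\mathbb F_2^n$. If $W_H\neq0$, it asks the batch $W_H$ and continues in the resulting affine subspace. Otherwise it stops and outputs the sign of $\mathbb E_Hf$, with ties going to $+1$.

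*Symmetry.* For $a\in G$, the run of $T_g$ on $x$ corresponds to the run of $T_{ga^{-1}}$ on $ax$. So $a$ carries the distribution of $V_H$ to that of $V_{aH}$. By uniqueness it carries $W_H$ to $W_{aH}$. Also $\mathbb E_Hf=\mathbb E_{aH}f$. Hence the new tree is $G$-symmetric.

*Cost.* Asking $W_H$ replaces $V_H$ by its image modulo $W_H$. For a random child $H'$ of $H$, therefore,
$$p(H)-\mathbb E\,p(H')=\Phi_H(W_H)\ge\lambda\dim W_H .$$
Sum over the internal nodes, weighted by their probabilities. The left side telescopes, so the expected cost is at most $k/\lambda=k^2/(2\epsilon^2)$.

*Error.* Fix a leaf $H$ of the new tree. Since $W_H=0$, we have $\Phi_H(W)\le\lambda\dim W$ for every $W$. Two independent copies $V,V'$ of $V_H$ thus satisfy
$$\Pr[V\cap V'\ne0]\le\mathbb E\,\Phi_H(V')\le\lambda k .$$

Compare two experiments, each with independent uniform $g,g'\in G$. In the first, $T_g$ and $T_{g'}$ run on independent uniform points of $H$. In the second, they run on the same uniform point. In both we record $g$, $g'$ and the two leaves reached.

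If the spans belonging to two leaves meet trivially, then the leaves are independent events in $H$. Such a record has the same probability in both experiments. These records have total probability at least $1-\lambda k$ in the first experiment, so the two experiments are within total variation distance $\lambda k$.

The product of the two outputs has mean $(\mathbb E_Hh)^2$ in the first experiment and $\mathbb E_Hh^2$ in the second. Hence $\mathrm{Var}_H(h)\le2\lambda k=4\epsilon^2$, and
$$\mathbb E_H[fh]\le|\mathbb E_Hf|+2\epsilon .$$
Averaging over the leaves gives $1-2\delta\le1-2\delta'+2\epsilon$, where $\delta'$ is the error of the new tree. This proves Part 1.

Under the hypothesis of Part 2, the new tree beats every constant, so its root asks a nonzero batch. That batch is $G$-invariant and is asked on every input. Thus $m(G)\le k^2/(2\epsilon^2)$. ∎

### 5.2 Tightness

We use a classical fact about uniformly random maps from a finite set to itself (see [Ald85]). As the set grows, the fraction of points in the component of a given point converges in law to the density $\frac12(1-u)^{-1/2}$ on $(0,1)$. So for an interval $I\subseteq(0,1]$ bounded away from zero, the expected number of components with relative size in $I$ tends to
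$$\int_I\frac{du}{2u\sqrt{1-u}}. \tag{1}$$

**Proof of Theorem 1.5.** Let $q=2^s$ and $\Gamma=\mathbb F_q^*$. An input is a tuple $(x_i)_{i\in\Gamma}$ of elements of $\mathbb F_{q^2}$, so $n=2s(q-1)$. The norm $N(a)=a^{q+1}$ maps $\mathbb F_{q^2}^*$ onto $\Gamma$, and its kernel $K$ has order $q+1$. Let $G$ be generated by multiplication of any one entry by an element of $K$, and by the shifts $i\mapsto\gamma i$ of the index set, for $\gamma\in\Gamma$.

*The group.* Consider a nonzero invariant subspace of inputs, and a member $x$ with $x_i\ne0$. Multiply its $i$-th entry by an element of $K\setminus\{1\}$ and add the result to $x$. This gives a nonzero member supported on entry $i$. The set $K$ is larger than every proper subfield, so it spans $\mathbb F_{q^2}$ over $\mathbb F_2$. The subspace therefore contains all inputs supported on entry $i$, and by shifting it contains all inputs. Passing to annihilators gives $m(G)=n$.

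*The function.* Define $\pi_x:\Gamma\to\Gamma$ by $\pi_x(i)=iN(x_i)$ if $x_i\ne0$, and by $\pi_x(i)=i$ otherwise. Let $f(x)=1$ if some component of $\pi_x$ contains more than half of the points, and let $f(x)=-1$ otherwise. Elements of $G$ only conjugate $\pi_x$, so $f$ is invariant.

With probability at least $1-1/q$ no entry is zero, and conditioned on this $\pi_x$ is a uniformly random map. By (1), $\Pr[f=1]$ tends to $\ln(1+\sqrt2)=0.881\ldots$. So $\mathrm{err}_0(f)>0.1$ for large $s$. A symmetric tree with error at most $0.1$ must therefore ask a nonzero invariant batch at its root, at cost $n$.

*The decision tree.* Choose $t$ independent random points and follow $\pi_x$ from each until a cycle closes. Output $1$ if more than half of the points reach the same cycle.

By (1), the probability that some component has relative size within $\theta$ of $1/2$ is $O(\theta)+o(1)$. Outside this event, Chebyshev's inequality summed over the components bounds the sampling error by $1/(t\theta^2)$. By the birthday bound, each walk takes $O(\sqrt q)$ steps in expectation, and each step reads $2s$ bits.

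Choose $\theta$ and $t$ in terms of $\delta$, truncate using Markov's inequality, and fix the random points. For large $s$ this gives error at most $\delta$ and depth $O_\delta(s\sqrt q)=O_\delta(\sqrt{n\log n})$. For the finitely many smaller $s$, read the whole input. ∎

## 6 Two-way communication

We again compare two runs. Rectangles replace the leaves of the tree, so we need a substitute for the independence of transversal subspaces. Write $\Delta(X)$ for the total variation distance of $X$ from uniform.

**Lemma 6.1 (Mixing).** There is an absolute constant $C$ with the following property. Let $G$ be a group of invertible linear maps, $0<\eta\le\frac12$ and $\ell\ge\log_2(1/\eta)$. Let $X,Y$ be independent and uniform on sets $P,Q$ of density at least $2^{-\ell}$. If $m(G)\ge C\ell^5/\eta^4$, then
$$\mathbb E_{g\in G}\,\Delta(X+gY)\le\eta .$$

*Proof.* For each $g$, choose a set $E_g$ with $\Delta(X+gY)=\Pr[X+gY\in E_g]-|E_g|/2^n$. Put
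$$\Psi(u)=\mathbb E_g\Pr[X+gY+u\in E_g].$$
We must show that $\Psi(0)-\mathbb E\Psi\le\eta$. The function $\Psi$ is the convolution of $\varphi_P$ with a $[0,1]$-valued function. By Cauchy–Schwarz and Parseval,
$$\sum_S|\hat\Psi(S)|\le2^{\ell/2}. \tag{2}$$
Set
$$j=\lceil\ell\rceil+1,\qquad\gamma=\frac{\eta}{32j},\qquad s=\big\lceil\gamma^{-2}\ln(2^{\ell+2}/\gamma)\big\rceil=O(\ell^3/\eta^2).$$

*Step 1: almost periods.* For $a\in(\mathbb F_2^n)^s$, let
$$F_g(y)=\Pr[X+y\in E_g],\qquad F_{g,a}(y)=\frac1s\sum_{i=1}^s1_{E_g}(a_i+y).$$
Call $a$ *good* if $|F_{g,a}(y)-F_g(y)|>\gamma$ for at most a $\gamma2^{-\ell}$ fraction of the pairs $(g,y)\in G\times\mathbb F_2^n$.

For uniform $a\in P^s$, Hoeffding's inequality bounds the expected fraction by $2e^{-2s\gamma^2}\le\gamma2^{-\ell-1}$. So at least half of $P^s$ is good. Averaging over diagonal translates gives a tuple $a$ for which
$$T=\{t:\ a+(t,\dots,t)\text{ is good}\}$$
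has density at least $2^{-\ell s-1}$.

Fix $t\in T$ and any $u$. The pair $(g,\ gY+u+t)$ has density at most $2^\ell$ relative to a uniform pair. Moreover $F_{g,a+(t,\dots,t)}(y+t)=F_{g,a}(y)$. Therefore
$$\big|\Psi(u+t)-\mathbb E_{g,Y}F_{g,a}(gY+u)\big|\le2\gamma .$$
The second term does not depend on $t$. Hence $|\Psi(u+t+t')-\Psi(u)|\le4\gamma$ for all $u$ and all $t,t'\in T$. Let $\Psi'$ be the convolution of $\Psi$ with $2j$ copies of $\varphi_T$. Then $\|\Psi-\Psi'\|_\infty\le4j\gamma$.

*Step 2: a sketch for $\Psi$.* Let $W$ be the span of $\{S:|\hat\varphi_T(S)|\ge\frac12\}$. Fact 2.1 gives
$$\dim W\le8(\ell s+1)\ln2=O(\ell^4/\eta^2).$$
By (2), $\|\Psi'-\Psi'_W\|_\infty\le4^{-j}2^{\ell/2}\le\eta/4$. Conditional expectation does not increase the supremum norm, so
$$|\Psi(0)-\Psi_W(0)|\le8j\gamma+\eta/4=\eta/2. \tag{3}$$

*Step 3: symmetry.* The subspace $W$ does not depend on $g$. The function $A\mapsto\mathbb E_gD_A(gY)$ is supermodular, $G$-invariant and at most $\ell$. By Lemma 2.2,
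$$\mathbb E_gD_W(gY)\le\frac{\ell\dim W}{m(G)} .$$
Let $Z$ be independent and uniform on $W^\perp$. Then $\Psi_W(0)=\mathbb E_g\Pr[X+gY+Z\in E_g]$ and $D(gY+Z)=D_W(gY)$. Adding the independent vector $X$ cannot increase the distance from uniform. Pinsker's and Jensen's inequalities now give
$$\Psi_W(0)-\mathbb E\Psi\le\mathbb E_g\Delta(gY+Z)\le\sqrt{\frac{\ell\dim W}{2m(G)}}\le\frac\eta2$$
when $C$ is large enough. Together with (3), this proves the lemma. ∎

**Proof of Theorem 1.6.** We may assume $\epsilon<\frac12$. Consider a $c$-bit protocol with error $\delta$. Set $\eta=\epsilon^2/2$ and $\ell=c+\log_2(1/\eta)$. It suffices to show that $m(G)\ge C\ell^5/\eta^4$ implies $\delta\ge\mathrm{err}_0(f)-\epsilon$.

Let $P\times Q$ be the rectangle reached on a uniform input, and let $\sigma$ be its label. The mean output of the protocol given $x+y=z$ is
$$h(z)=\mathbb E\big[\sigma\,(\varphi_P*\varphi_Q)(z)\big].$$
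Without the factor $\sigma$, this expectation equals $1$ for every $z$. Put $\bar h(z)=\mathbb E_gh(gz)$. Invariance of $f$ gives $\langle f,\bar h\rangle=1-2\delta$.

Let $(P'\times Q',\sigma')$ be an independent copy of the labelled rectangle, and let $g\in G$ be uniform. Put $P''=g^{-1}P'$ and $Q''=L_g^{-1}Q'$, and define
$$\Lambda=\langle\varphi_P*\varphi_Q,\ \varphi_{P''}*\varphi_{Q''}\rangle=\langle\varphi_P*\varphi_{P''},\ \varphi_Q*\varphi_{Q''}\rangle .$$
The first expression gives $\mathbb E\Lambda=1$ and
$$\|\bar h\|_2^2=\mathbb E_g\langle h,h\circ g\rangle=\mathbb E[\sigma\sigma'\Lambda].$$
Consequently,
$$\mathrm{Var}(\bar h)=\mathbb E[\sigma\sigma'(\Lambda-1)]\le\mathbb E|\Lambda-1|=2\,\mathbb E(1-\Lambda)_+ .$$

For $a,b\ge0$ we have $1-ab\le(1-a)_++(1-b)_+$. Applied to the second expression for $\Lambda$, this bounds $(1-\Lambda)_+$ by the sum of the distances from uniform of the densities $\varphi_P*\varphi_{P''}$ and $\varphi_Q*\varphi_{Q''}$.

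Rectangles of measure less than $2^{-\ell}$ have total measure at most $\eta$. So with probability at least $1-2\eta$, the sets $P,Q,P',Q'$ all have density at least $2^{-\ell}$. In that case apply Lemma 6.1 to the group of linear parts of $G$. Translations do not affect distance from uniform, so each of the two distances has mean at most $\eta$ over $g$.

Altogether, $\mathrm{Var}(\bar h)\le2(2\eta+2\eta)=4\epsilon^2$. Hence
$$1-2\delta=\langle f,\bar h\rangle\le|\mathbb Ef|+2\epsilon,$$
which says that $\delta\ge\mathrm{err}_0(f)-\epsilon$. ∎

**Remark 6.2.** A group of coordinate permutations fixes the total parity, so it has $m(G)=1$. For such a group one first conditions on the total parity (of each player's input, in the case of a protocol) and uses the affine action on the resulting hyperplane. For $r$-uniform hypergraphs, Lemma 4.1 shows that this action has $m\ge v-r-1$. So for $v\ge 2r$, beating $\mathrm{err}_{\mathcal U_0}(f)$ by more than $\epsilon$ takes $\Omega_\epsilon(\sqrt v)$ adaptive parity queries and $\Omega_\epsilon(v^{1/5})$ bits of two-way communication.

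## 7 Open problems

1. Is the correct exponent in Theorem 1.6 equal to $1/2$?
2. The price of symmetry is linear for one round of parity queries and quadratic for unboundedly many. What is it for a bounded number of rounds?
3. Does the gap between $v$ and $v^2$ for graph properties persist on $G(v,p)$ for constant $p\ne\frac12$?

## References

[Ald85] D. Aldous. Exchangeability and related topics. Lecture Notes in Mathematics 1117, 1985.

[BSW05] I. Benjamini, O. Schramm, D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC 2005.

[BTW15] E. Blais, L.-Y. Tan, A. Wan. An inequality for the Fourier spectrum of parity decision trees. arXiv:1506.01055.

[CGT26] R. D. H. Cung, A. Girish, E. Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979.

[CS10] E. Croot, O. Sisask. A probabilistic technique for finding almost-periods of convolutions. Geom. Funct. Anal. 20, 2010.

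[Fuj05] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

[GSTW23] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS 2023. arXiv:2307.13926.

[HLY19] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019. arXiv:1809.09063.

[HN75] G. Harder, M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. Math. Ann. 212, 1975.

[IMR14] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math. 28, 2014.

[Jam78] G. D. James. *The Representation Theory of the Symmetric Groups*. Lecture Notes in Mathematics 682, 1978.

[KMSY18] S. Kannan, E. Mossel, S. Sanyal, G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. CCC 2018. See also G. Yaroslavtsev's talk *Linear sketching for functions over Boolean hypercube*.

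[KP21] D. Kazhdan, A. Polishchuk. Almost invariant subspaces and operators. Preprint, 2021.

[OSSS05] R. O'Donnell, M. Saks, O. Schramm, R. A. Servedio. Every decision tree has an influential variable. FOCS 2005.

[San12] T. Sanders. On the Bogolyubov–Ruzsa lemma. Anal. PDE 5, 2012.
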